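\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Xin}{X_{\mathrm{in}}}
\newcommand{\Xout}{X_{\mathrm{out}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{The Smallest Alphabet for Quantized Boundary Control\\ of Linear Hyperbolic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
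We consider one-dimensional linear hyperbolic balance laws in which coupled components have distinct speeds. The outgoing boundary values reach the controller through a continuous-time signal with $N$ possible values, and we determine how large $N$ must be for exponential disturbance-to-state stability in the supremum norm. We work with \emph{admissible} schemes: on bounded time intervals, the control can be approximated by rules that read finitely many delayed symbols and a finite amount of other information. Controllers built from ODEs and transport lines, with bounded internal signals, are of this kind. If the plant is exponentially stabilizable but not exponentially stable, the smallest $N$ is $\lfloor\fM\rfloor+1$. Here $\fM$ is the Mahler measure of the characteristic function of the boundary reflections, viewed as a polynomial in as many variables as there are rationally independent travel times. We also find the supremum of the decay rates attainable with each larger alphabet. The lower bound places no restriction on the coder. When the components interact only at the boundary, it also holds for arbitrary causal controllers, provided that the coder reads finitely many delayed outputs, as a static quantizer does.
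\end{abstract}

\section{Introduction}

The data-rate theorem says that the information needed to stabilize a finite-dimensional linear plant is the sum of the real parts of its unstable eigenvalues. For a hyperbolic partial differential equation whose boundary reflections amplify waves, this sum is infinite, and no finite number of bits per second is enough. Tanwani, Prieur and Tarbouriech \cite{TPT} studied a different constraint. In their model a symbol from a finite alphabet is available at every instant, and the resource is the size of the alphabet. This article gives a data-rate theorem for that constraint.

\subsection{System Class}

We consider the system
\begin{subequations}\label{eq:plant}
\begin{gather}
\partial_tX+\Lambda(z)\partial_zX=M(z)X,\qquad X(\cdot,0)=X^0\in L^\infty((0,1);\R^n),\\
\Xin(t)=H\Xout(t)+Bu(t)+w(t),\qquad y(t)=\Xout(t)+d(t),
\end{gather}
\end{subequations}
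for $z\in(0,1)$ and $t\ge0$. The matrix $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$ is $C^1$ and invertible on $[0,1]$, the matrix $M$ is continuous, and $H\in\R^{n\times n}$ and $B\in\R^{n\times m}$ are constant. The $i$th components of $\Xin$ and $\Xout$ are $X_i(0,t)$ and $X_i(1,t)$ if $\lambda_i>0$, and the reverse if $\lambda_i<0$. The disturbances $d$ and $w$ are locally bounded. Throughout the article we assume:
\begin{itemize}
\item[\bf (A)] For $i\ne j$, either $M_{ij}\equiv0$, or $\lambda_i(z)\neq\lambda_j(z)$ for all $z\in[0,1]$.
\end{itemize}
This covers every strictly hyperbolic system with nonvanishing speeds, as well as the class in \cite{TPT}, where $\Lambda$ is constant and positive and $M=0$.

A coder turns $y$ into a signal $q(t)\in\cQ:=\{0,\dots,N-1\}$, and a controller turns $q$ into $u$. The objective is the disturbance-to-state stability (DSS) estimate with rate $a>0$,
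\begin{equation}\label{eq:dss}
\|X(\cdot,t)\|\le c\,e^{-at}\|X^0\|+c\,\|(d,w)\|_{L^\infty(0,t)}\qquad(t\ge0),
\end{equation}
for all $X^0$, $d$ and $w$. Here $\|\cdot\|$ is the essential supremum norm.

\subsection{Motivation}

In \cite{TPT}, a uniform quantizer is followed by a first-order filter, and a Lyapunov function yields an alphabet size that suffices for practical stability. The authors ask for weaker conditions, and whether nonlinear controller dynamics would help. Three issues remain after their work. First, no number of letters is shown to be necessary. Second, their estimate has the $H^1$ norm of $X^0$ on its right-hand side. Third, their conditions hold only for plants that are stable without control. Indeed, in the notation of \cite[Theorem~2]{TPT}, the last diagonal block of $\Omega$ is at most $\beta_2(e^{-\mu}D^2-H^\top D^2H)$, so its positivity forces $\|DHD^{-1}\|_2<1$. It is therefore natural to ask which alphabets can stabilize an unstable hyperbolic system.

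\subsection{Literature Overview}

For finite-dimensional data-rate theorems we refer to \cite{NE,TM}, and to \cite{KPRS} for the exact alphabet size of a scalar stochastic system. Input-to-state stabilization under a rate constraint is treated in \cite{ZY}. Invariance entropy \cite{CK} measures the same quantity by counting open-loop controls. Hoock \cite{Ho} computed it for infinite-dimensional linear systems with a finite-dimensional unstable subspace.

For hyperbolic systems, the work \cite{TPT} was followed by designs with event-triggered sampling \cite{ETT} and with zooming quantizers \cite{BL}. Wakaiki \cite{Wa} treats quantization and packet loss for infinite-dimensional systems that can be stabilized by sampled-data feedback. These papers give sufficient conditions. We know of no earlier determination of the minimal alphabet for a plant with infinitely many unstable modes.

Our answer is modeled on the theorem of Lind, Schmidt and Ward \cite{LSW}, which identifies the entropy of an algebraic $\Z^d$-action with a logarithmic Mahler measure. The approximation of such quantities by determinants on finite sets goes back to Szeg\H{o}; see \cite{LT} for its modern form. We also borrow marker and Voronoi tilings from symbolic dynamics \cite{Lw}, and the scale parameter from zooming quantizers \cite{BrL}.

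\subsection{Contribution}

We attach to \eqref{eq:plant} an explicit convex function $h(a)$, defined in \eqref{eq:h}, and prove two matching results.
\begin{itemize}
\item If $\log N>h(a)$ and the plant is stabilizable at some rate greater than $a$, then an admissible scheme achieves \eqref{eq:dss} (Theorem~\ref{thm:suff}). It needs no bound on the initial state or on the disturbances.
\item If $\log N<h(a)$, no admissible scheme achieves \eqref{eq:dss}, whatever its coder. For diagonal $M$, no scheme with a finite-tap coder achieves it, whatever its controller (Theorem~\ref{thm:nec}).
\end{itemize}
The minimal alphabet $\lfloor e^{h(0)}\rfloor+1$ follows in Corollary~\ref{cor:min}. The two classes of schemes are defined in Section~\ref{sec:schemes}, where we also explain why some restriction is unavoidable.

The main difficulty arises when the travel times are incommensurate. Every instant then interacts, through repeated reflections, with a dense set of other instants, and the problem does not split into finite-dimensional ones. We cut the time axis into finite sets that are almost closed under these interactions, design a code on each of them, and average the resulting controls.

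\section{Refined Problem Formulation}

\subsection{Preliminaries}

We write $|\cdot|$ for the maximum norm of a vector or the cardinality of a finite set, and $|\cdot|_2$ for the Euclidean norm. Signals vanish at negative times. Solutions of \eqref{eq:plant} are bounded on bounded time intervals and satisfy the equation along almost every characteristic; see \cite{BC,CN}.

\begin{defn}
The plant is \emph{stabilizable at rate $b$} if there is $C$ such that, for $w=0$, every $X^0$ has a locally bounded open-loop control for which $\|X(\cdot,t)\|\le Ce^{-bt}\|X^0\|$ for all $t\ge0$.
\end{defn}

This property involves no communication constraint. With $b=a$, it is clearly necessary for \eqref{eq:dss}.

\subsection{Coders and Controllers}\label{sec:schemes}

A \emph{scheme} consists of a causal coder $y\mapsto q$ and a causal controller $q\mapsto u$ for which the closed loop has a unique solution. The signals $q$ and $u$ are Borel, and $u$ is locally bounded.

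A \emph{rule} on $[0,T)$ is a Borel map $F$ from $[0,T)\times\cQ^\Theta$ to a Euclidean space, where $\Theta\subset\R$ is a finite set of \emph{taps}. We put
\[
F[q](t):=F\big(t,(q(t-\gamma))_{\gamma\in\Theta}\big),
\]
with $q$ replaced by $0$ outside $[0,T)$.

\begin{defn}\label{def:adm}
A scheme is \emph{admissible} if, for all $T,r,\eps>0$, there are finitely many rules $F_1,\dots,F_J$ with the following property. Whenever $d=w=0$ and $\|X^0\|\le r$, the closed-loop signals satisfy $\|u-F_j[q]\|_{L^2(0,T)}\le\eps$ for some $j$.
\end{defn}

The index $j$ may depend on $X^0$ in any way, and there is no bound on $J$ or on the number of taps.

To see the scope of the definition, consider bounded families of signals that have this approximation property. The symbol signal has it. So does every relatively compact family in $L^2(0,T)$, with $\Theta=\emptyset$. This includes the outputs of integrators, of distributed delays, and of sample-and-hold elements with a dwell time, when their inputs are bounded. The property is preserved by point delays, and by continuous functions of finitely many signals. Hence any finite network of these elements without algebraic loops is an admissible controller, provided its internal signals are bounded on $[0,T]$ uniformly over bounded initial data. The filter of \cite{TPT} is an example.

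\begin{defn}
A coder is \emph{finite-tap} if $q(t)=Q\big(t,(y(t-\gamma))_{\gamma\in\Theta}\big)$ for a finite set $\Theta\subset[0,\infty)$ and a Borel map $Q$. At the instants of a fixed locally finite set, $Q$ may be replaced by another Borel map, chosen as a function of the symbols already sent.
\end{defn}

Static quantizers are finite-tap. So are zooming quantizers whose scale is updated periodically from past symbols.

\begin{rem}
Without any restriction, two letters always suffice for a stabilizable plant, for an uninteresting reason. An element of $L^\infty(0,1)$ is determined by countably many bits. These can be sent on consecutive intervals of lengths $2^{-l}$, $l\ge1$, so that a state estimate is transmitted exactly in unit time. Definition~\ref{def:adm} excludes the decoding of such signals. It still allows switching times to carry information, as they do in \cite{KTCF}.
\end{rem}

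\subsection{The Mahler Measure of the Plant}

Define the travel times, the gains along characteristics, and the characteristic function by
\[
\tau_i:=\int_0^1\frac{dz}{|\lambda_i|},\qquad g_i:=\exp\int_0^1\frac{M_{ii}}{|\lambda_i|}\,dz,\qquad
\Delta(s):=\det\big(I-\diag(g_ie^{-s\tau_i})H\big).
\]
Let $\Gamma:=\sum_i\Z\tau_i$ and $\tau_{\min}:=\min_i\tau_i$. Let $\theta$ be the positive generator of $\Gamma\cap\mathbb{Q}\tau_{\min}$, so that $\theta\le\tau_{\min}$. Complete it to a basis $(\theta,\vartheta)$ of $\Gamma$, with $\vartheta\in\R^p$ and $p\ge0$. Let $k_i\in\Z^{p+1}$ be the coordinates of $\tau_i$ in this basis. We define
\begin{equation}\label{eq:h}
h(a):=\int\log\big|\det\big(I-\diag(g_ie^{a\tau_i}\zeta^{k_i})H\big)\big|\,d\zeta,\qquad \fM:=e^{h(0)},
\end{equation}
where $d\zeta$ is the Haar probability measure on $\{\zeta\in\mathbb{C}^{p+1}:|\zeta_l|=1\text{ for all }l\}$. The value does not depend on the basis. Thus $\fM$ is the Mahler measure of $\Delta$, regarded as a Laurent polynomial in $p+1$ variables.

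The determinant in \eqref{eq:h} has constant term $1$, so $h$ is finite. For complex $a$, the integral is subharmonic and independent of $\operatorname{Im}a$, so $h$ is convex. For $a$ very negative, the power series of the logarithm gives $h(a)=0$. Consequently $h$ is continuous, nonnegative and nondecreasing, and it is strictly increasing where it is positive.

\begin{rem}
Jensen's formula for almost periodic functions \cite{JT} gives
\[
h(a)=\lim_{\Omega\to\infty}\frac{\pi}{\Omega}\sum_{\Delta(s)=0,\ |\operatorname{Im}s|<\Omega}\max\{\operatorname{Re}s+a,0\}.
\]
So $h(0)$ is the divergent sum of the classical data-rate theorem, divided by the Nyquist rate. This formula is not used in the proofs.
\end{rem}

\section{Solutions and Their Boundary Values}\label{sec:sol}

This section reduces the plant to a difference equation and states four lemmas. Their proofs are in the Appendix.

\subsection{Reduction to a Difference Equation}

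Given $b\in\R$, we \emph{normalize at rate $b$} by replacing $u$ with $e^{bt}u$, and $X_i$ with
\[
X_i(z,t)\exp\Big(bt-\int_{z_i}^z\frac{M_{ii}+b}{\lambda_i}\Big),
\]
where $z_i\in\{0,1\}$ is the inflow end of the $i$th component. The new system satisfies (A). Its matrix $M$ has zero diagonal, and its reflection matrix is $H\diag(g_ie^{b\tau_i})$, which we again call $H$. Decay at rate $b$ becomes boundedness, and $h(b)$ becomes
\[
h:=\int\log|\det P(\zeta)|\,d\zeta,\qquad P(\zeta):=I-\diag(\zeta^{k_i})H .
\]
In the normalized system, put $Y:=\Xout$, $(Dv)_i(t):=v_i(t-\tau_i)$ and $P:=I-DH$. For $w=0$, integration along characteristics gives
\begin{equation}\label{eq:diff}
PY=f+DBu+\kappa .
\end{equation}
For $0\le t<\tau_i$, the number $f_i(t)$ is the value of $X_i^0$ at the point whose travel time to the outflow end is $t$, and $f_i=0$ elsewhere. We identify $X^0$ with $f$. The \emph{coupling term} $\kappa_i(t)$ is the integral of $(MX)_i$ along the $i$th characteristic that exits at time $t$. It vanishes if the original $M$ is diagonal.

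Let $\Sigma$ be the set of finite sums of the $\tau_i$, with repetitions allowed and including $0$. The set $\Sigma_T:=\Sigma\cap[0,T)$ is finite. The series $P^{-1}=\sum_{l\ge0}(DH)^l$ shows that, for $t<T$, the vector $P^{-1}v(t)$ is a fixed linear combination of the vectors $v(t-\sigma)$, $\sigma\in\Sigma_T$.

\begin{lem}\label{lem:plant}
\begin{enumerate}
\item[(a)] For each $T$ there is $C_T$ such that $\|X(\cdot,t)\|\le C_T(\|X^0\|+\|Bu+w\|_{L^\infty(0,t)})$ for $t\le T$.
\item[(b)] In the normalized system, the coupling terms of the solutions bounded by $1$ on $[0,1]\times[0,T]$ form a totally bounded subset of $L^\infty(0,T)$.
\item[(c)] There are $\ell>0$ and a bounded linear operator from $L^\infty((-\ell,0);\R^{2n})$ to $L^\infty((0,1);\R^n)$ that maps $(\Xin,\Xout)(t+\cdot)$ to $X(\cdot,t)$, for every solution and every $t\ge\ell$.
\end{enumerate}
\end{lem}

\subsection{Finite Windows}

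The operator $P$ also acts on $\ell^2(\R;\R^n)$, where $\R$ carries the counting measure. For a finite set $W\subset\R$, let $P_W$ be its compression to functions on $W$. Since the delays are positive, $P_W$ is triangular with unit diagonal, and
\begin{equation}\label{eq:det1}
\det P_W=1 .
\end{equation}
We call $W$ \emph{$(S,\varrho)$-invariant} if $t+S\subset W$ for all but at most $\varrho|W|$ points $t\in W$. The next lemma bounds the number of distinguishable responses on such a set.

\begin{lem}\label{lem:pack}
For every $h'>h$ there are $R,\varrho>0$ and a finite set $S\subset\Gamma$ with the following property. If $W$ is $(S,\varrho)$-invariant, then a subset of $P_W^{-1}([-1,1]^{n|W|})$ whose points are more than $R$ apart in the maximum norm has at most $e^{h'|W|}$ elements.
\end{lem}

From now on $T=K\theta$ with $K$ a positive integer, and $\T:=\R/\theta\Z$. A finite set $A\subset\T$ defines the \emph{window}
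\[
W(A):=\{t\in[0,T):t\bmod\theta\in A\},\qquad |W(A)|=K|A| .
\]
The next lemma is a converse to Lemma~\ref{lem:pack} in which only the initial condition varies.

\begin{lem}\label{lem:ball}
Let $r,R>0$. Let $A^\circ\subset\T$ be finite and nonempty, and put $A:=A^\circ-\Sigma_T$. Let the values $f_i(t)$ with $t\in W(A)$ and $t<\tau_i$ be independent and uniform on $[-r,r]$, and let $f_i(t)=0$ for $t\notin[0,\tau_i)$. Then, for every function $v$,
\[
\mathbb{P}\Big(\sum_{t\in W(A^\circ)}|P^{-1}f(t)+v(t)|_2^2\le R^2K|A^\circ|\Big)\le
\exp\big(-hK|A|+c|A|\log(2K)+C_T|A\setminus A^\circ|\big).
\]
The constant $c$ depends only on $r$, $R$ and the normalized plant. The constant $C_T$ depends also on $T$, but not on $A^\circ$.
\end{lem}

The group $\Z^p$ acts freely on $\T$ through the translations by $k\cdot\vartheta$. For $A\subset\T$, put $A^\rho:=A+\{k\cdot\vartheta:k\in\Z^p,\ |k|_2\le\rho\}$.

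\begin{lem}\label{lem:tile}
For all $\rho,\eps>0$, the circle $\T$ has a partition into finite sets $A$, called tiles, such that $|A^\rho|\le(1+\eps)|A|$. The tiles have the form $s+O(s)\cdot\vartheta$, where $s$ ranges over a finite union of arcs and $O(s)\subset\Z^p$ is piecewise constant with finitely many pieces.
\end{lem}

\section{Closed Loop and Stability Analysis}

\subsection{Stability Result}

\begin{thm}\label{thm:suff}
Let $a>0$. Suppose that the plant is stabilizable at some rate greater than $a$, and that $\log N>h(a)$. Then there is an admissible scheme with $N$ letters that satisfies \eqref{eq:dss} for all $X^0\in L^\infty$ and all locally bounded $d$ and $w$.
\end{thm}

The theorem rests on a coding result for a single time block.

\begin{prop}\label{prop:block}
Suppose that the plant is stabilizable at rate $b$ and that $\log N>h(b)$. There is $C_0$ such that, for all sufficiently large $T=K\theta$, there are bounded rules $F_1,\dots,F_J$ on $[0,T)$ with the following properties. They do not depend on the values of $q$ on $[0,\theta)$. For every $X^0$ with $\|X^0\|\le1$, there are $j$ and a Borel signal $q$ such that $u=F_j[q]$ and $w=0$ give
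\[
\|X(\cdot,T)\|\le C_0e^{-bT}.
\]
\end{prop}

The essential point is that $C_0$ does not depend on $T$. We prove the proposition in Section~\ref{sec:code}, and close the loop in Section~\ref{sec:loop}.

\subsection{Construction of the Code}\label{sec:code}

Normalize at rate $b$. A \emph{datum} is a function $f$ with $|f|\le1$ and $f_i=0$ outside $[0,\tau_i)$. Up to a change in $C_0$, it suffices to obtain $\|X(\cdot,T)\|\le C_0$ for Borel data in the normalized system.

By stabilizability, there is $C_s$ such that each Borel datum $f$ has a control $u_*(f)$ for which $X$, $Y$ and $u_*(f)$ are bounded by $C_s$ for all time. For the bound on the control, note that $Bu=\Xin-HY$ is bounded, and take $u$ orthogonal to $\ker B$.

Fix $h'\in(h,\log N)$, and let $R,S,\varrho$ be given by Lemma~\ref{lem:pack}. Put $s_0:=\max_{\gamma\in S}|\gamma|$. For all large $K$ we have $T\ge\ell$, and we can choose $\eps>0$ with
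\begin{equation}\label{eq:K}
h'K(1+\eps)\le(K-1)\log N,\qquad \frac{2s_0/\theta+2}{K}+\eps\le\varrho .
\end{equation}

\medskip\noindent{\em Step 1: Controls on finite sets.}
We claim that, for every finite $W\subset[0,T)$ and every datum $f$, there is a function $u$ supported on $E:=(W-\Sigma_T)\cap[0,T)$ such that
\begin{equation}\label{eq:point}
|u|\le2C_s,\qquad |P^{-1}(f+DBu)|\le C_1:=2C_s+1\quad\text{on }W .
\end{equation}
Choose $\eta\in(0,1)$ smaller than the distance between any two distinct points of the finite set $(W-\Sigma_{T+1})\cup\{0,T,\tau_1,\dots,\tau_n\}$. Take disjoint open intervals $J_1,J_2,\dots$ in $(0,\eta)$. Define a Borel datum $f^l$ by $f^l(t+s):=f(t)$ for $t\in E$ and $s\in J_l$, and by zero elsewhere. Let $u^l:=u_*(f^l)$, and let $\kappa^l$ be the corresponding coupling term.

By Lemma~\ref{lem:plant}(b), there are $l\ne l'$ with $\|P^{-1}(\kappa^l-\kappa^{l'})\|_{L^\infty(0,T)}\le1$. Equation \eqref{eq:diff} then gives
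\[
\big|P^{-1}\big(f^l-f^{l'}+DB(u^l-u^{l'})\big)\big|\le C_1\quad\text{a.e. on }[0,T).
\]
Pick $s\in J_l$ such that this holds on $W+s$, and such that $|u^l-u^{l'}|\le2C_s$ on $E+s$. Put $u(t):=(u^l-u^{l'})(t+s)$ for $t\in E$. On $E+s$, the function $f^l$ reproduces $f$, while $f^{l'}$ vanishes. Moreover, for $t\in W$ and $\sigma\in\Sigma$, either $t-\sigma\in E$, or both $t-\sigma$ and $t+s-\sigma$ are negative. This proves \eqref{eq:point}.

\medskip\noindent{\em Step 2: Choice of the tiles.}
On $[0,T)$, write $P^{-1}DBu(t)=\sum_{\sigma\in\Sigma_T}b_\sigma u(t-\sigma)$ with constant matrices $b_\sigma$. For $\gamma\in\Gamma$, define $k(\gamma)\in\Z^p$ by $\gamma\equiv k(\gamma)\cdot\vartheta\pmod\theta$. Choose $\rho\ge\max\{|k(\gamma)|_2:\gamma\in S\cup\Sigma_T\}$ so large that the ball $\cK:=\{k\in\Z^p:|k|_2\le\rho\}$ satisfies
\begin{equation}\label{eq:avg}
2C_s\sum_{\sigma\in\Sigma_T}\|b_\sigma\|\,\frac{|\cK\,\triangle\,(\cK-k(\sigma))|}{|\cK|}\le1 ,
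\end{equation}
where $\|b_\sigma\|$ is the operator norm for the maximum norms.

Apply Lemma~\ref{lem:tile} with $2\rho$ and $\eps$. For a tile $A$, put $W_A:=W(A^\rho)$ and $W_A^+:=W(A^{2\rho})$. Then $(W_A-\Sigma_T)\cap[0,T)\subset W_A^+$. Hence, for every $v$ vanishing at negative times,
\begin{equation}\label{eq:local}
P^{-1}v=P_{W_A^+}^{-1}\big(v|_{W_A^+}\big)\quad\text{on }W_A .
\end{equation}
A point $t\in W_A^+$ with $t+S\not\subset W_A^+$ either lies within $s_0$ of $\{0,T\}$, or lies outside $W(A)$. By \eqref{eq:K}, the set $W_A^+$ is therefore $(S,\varrho)$-invariant.

\medskip\noindent{\em Step 3: Codebooks.}
For a tile $A$, take a maximal family of data $f_{A,\nu}$, supported on $W_A^+$, whose images under $P_{W_A^+}^{-1}$ are more than $R$ apart. By Lemma~\ref{lem:pack} and \eqref{eq:K}, it has at most
\[
e^{h'K(1+\eps)|A|}\le N^{(K-1)|A|}
\]
members. Step~1 supplies a control $u_{A,\nu}$ for $f_{A,\nu}$ on the set $W_A$. By maximality and \eqref{eq:local}, every datum $f$ has an index $\nu$ such that
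\begin{equation}\label{eq:tilebound}
|P^{-1}(f+DBu_{A,\nu})|\le R+C_1\quad\text{on }W_A .
\end{equation}
Let $\nu(A)$ be the first such index, and put $u_A:=u_{A,\nu(A)}$. The set $W(A)\cap[\theta,T)$ has exactly $(K-1)|A|$ points. We define $q$ at these points to be the base-$N$ digits of $\nu(A)$, with indices counted from $0$. Unused words are decoded as the first index. As $A$ ranges over the tiles, this defines $q$ on all of $[\theta,T)$.

These choices can be made measurably. For the tile $A=s+O(s)\cdot\vartheta$, with $s\in[0,\theta)$, the construction depends only on the sets $W_A-s$, $W_A^+-s$ and $(W_A^+\cap[0,\tau_i))-s$. These sets are piecewise constant in $s$, with finitely many pieces. On each piece we use translates of a single codebook. Then $q$ is Borel whenever $f$ is Borel.

\medskip\noindent{\em Step 4: Averaging the controls.}
Let $A(t)$ be the tile containing $t\bmod\theta$, and define
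\[
u^0(t):=\frac1{|\cK|}\sum_{k\in\cK}u_{A(t+k\cdot\vartheta)}(t).
\]
The tiles have finitely many shapes, so $u^0=F[q]$ for a rule $F$ that does not depend on $f$. Also $|u^0|\le2C_s$. For $\sigma\in\Sigma_T$,
\[
u^0(t-\sigma)=\frac1{|\cK|}\sum_{k\in\cK-k(\sigma)}u_{A(t+k\cdot\vartheta)}(t-\sigma).
\]
By \eqref{eq:avg}, the vector $P^{-1}(f+DBu^0)(t)$ is thus within distance $1$ of
\[
\frac1{|\cK|}\sum_{k\in\cK}P^{-1}\big(f+DBu_{A(t+k\cdot\vartheta)}\big)(t).
\]
Since $t\in W_{A(t+k\cdot\vartheta)}$ for each $k\in\cK$, the bound \eqref{eq:tilebound} applies to every term. Therefore
\begin{equation}\label{eq:principal}
|P^{-1}(f+DBu^0)|\le C_2:=R+C_1+1\quad\text{on }[0,T).
\end{equation}

\medskip\noindent{\em Step 5: Correction for the coupling.}
Write $u^0(f)$ for the control of Step~4, and $\kappa(f)$ for the coupling term of the solution with datum $f$ and control $u^0(f)$. By Lemma~\ref{lem:plant}(a) and (b), there are Borel data $\bar f_1,\dots,\bar f_J$ such that every Borel datum $f$ has an index $j$ with
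\[
\|P^{-1}(\kappa(f)-\kappa(\bar f_j))\|_{L^\infty(0,T)}\le1 .
\]
Define
\[
F_j[q]:=F[q]-u^0(\bar f_j)+u_*(\bar f_j).
\]
The solution with datum $f$ and this control is the solution for $(f,u^0(f))$, minus the solution for $(\bar f_j,u^0(\bar f_j))$, plus the solution for $(\bar f_j,u_*(\bar f_j))$. By \eqref{eq:diff} and \eqref{eq:principal}, it satisfies $|Y|\le2C_2+1+C_s$ and $|u|\le5C_s$ almost everywhere on $[0,T)$. Both boundary traces are therefore bounded by constants independent of $T$. Lemma~\ref{lem:plant}(c) gives $\|X(\cdot,T)\|\le C_0$, and Proposition~\ref{prop:block} is proved. \hfill$\Box$

\subsection{Control Architecture and the DSS Estimate}\label{sec:loop}

We now prove Theorem~\ref{thm:suff}, in the original variables. By continuity of $h$, there is $b>a$ such that $h(b)<\log N$ and the plant is stabilizable at rate $b$. Choose $T\ge\ell$ in Proposition~\ref{prop:block} so large that $C_0e^{-bT}\le e^{-aT}$. Put $I_k:=[kT,(k+1)T)$ and $\delta(t):=\|(d,w)\|_{L^\infty(0,t)}$.

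We set $q=0$ on $I_0$ and $u=0$ on $I_0\cup I_1$. After that, the control on each block is determined by the symbols of the preceding block. At time $kT$, $k\ge1$, the coder therefore knows $u$ on $[0,(k+1)T)$.

\medskip\noindent{\em Coder.}
At time $kT$, the coder applies the operator of Lemma~\ref{lem:plant}(c) to the signals $(Hy+Bu,y)$. Starting from this estimate of $X(\cdot,kT)$, it integrates the plant over $I_k$ with $w=0$. The result is a prediction $Z_{k+1}$ that satisfies
\begin{equation}\label{eq:pred}
\|Z_{k+1}-X(\cdot,(k+1)T)\|\le C\,\delta((k+1)T).
\end{equation}
Put $\mu_{k+1}:=\|Z_{k+1}\|$. If $\mu_{k+1}=0$, the coder sends $q=0$ on $I_k$. Otherwise it applies Proposition~\ref{prop:block} to $Z_{k+1}/\mu_{k+1}$, and obtains an index $j$ and a symbol signal. It sends that signal, shifted by $kT$, on $[kT+\theta,(k+1)T)$. On the two halves of $[kT,kT+\theta)$ it sends pulses of the letter $1$, of widths
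\[
\frac\theta2\,\frac{\mu_{k+1}}{1+\mu_{k+1}}\qquad\text{and}\qquad\frac\theta2\,\frac j{J+1},
\]
and the letter $0$ the rest of the time.

\medskip\noindent{\em Controller.}
The controller recovers $\mu_{k+1}$ and $j$ by integrating the two pulses. It then applies
\[
u((k+1)T+t):=\mu_{k+1}F_j[q(kT+\cdot)](t),\qquad0\le t<T .
\]

\medskip\noindent{\em Estimate.}
Let $k\ge2$. The control on $I_k$ would steer $Z_k$ to a state of norm at most $e^{-aT}\|Z_k\|$, and it is bounded by $C\|Z_k\|$. Linearity, Lemma~\ref{lem:plant}(a) and \eqref{eq:pred} give
\begin{align*}
\|X(\cdot,(k+1)T)\|&\le e^{-aT}\|X(\cdot,kT)\|+C\,\delta((k+1)T),\\
\|X(\cdot,t)\|&\le C\big(\|X(\cdot,kT)\|+\delta(t)\big)\qquad(t\in I_k).
\end{align*}
Iterating the first inequality, and using Lemma~\ref{lem:plant}(a) on $[0,2T]$, we obtain \eqref{eq:dss}.

Finally, let $d=w=0$ and $\|X^0\|\le r$. A bounded time interval involves finitely many indices $j$ and finitely many scales $\mu_k$, and the scales are uniformly bounded. Rounding them to a fine grid produces the finite list of rules required by Definition~\ref{def:adm}. The scheme is thus admissible. \hfill$\Box$

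\begin{rem}
The scale need not be sent exactly. If $\mu_k$ is rounded up to a multiple of a fixed $\mu_0>0$, the same proof gives \eqref{eq:dss} with an additional term $c\mu_0$.
\end{rem}

\begin{rem}\label{rem:tap}
Suppose that $M$ is diagonal, that $d=w=0$, and that a bound $\|X^0\|\le r$ is known. Then Step~5 is unnecessary, and one can use the predetermined scales $\mu_k=Cre^{-akT}$, so no pulses are needed. Each value of $Z_{k+1}$ is a finite combination of delayed outputs and known controls. The coder is then finite-tap, and $\|X(\cdot,t)\|\le C're^{-at}$.
\end{rem}

\section{Lower Bounds and the Minimal Alphabet}

\subsection{Necessary Number of Letters}

\begin{thm}\label{thm:nec}
Let $a\ge0$ and $r,C>0$. Suppose that a scheme with $N$ letters gives, for $d=w=0$,
\begin{equation}\label{eq:decay}
\|X(\cdot,t)\|\le Ce^{-at}\qquad\text{for all }t\ge0,\text{ whenever }\|X^0\|\le r .
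\end{equation}
Then $\log N\ge h(a)$ in each of the following cases.
\begin{enumerate}
\item[(i)] The scheme is admissible. In this case it is enough that \eqref{eq:decay} hold for compactly supported $C^1$ initial conditions.
\item[(ii)] The matrix $M$ is diagonal and the coder is finite-tap.
\end{enumerate}
\end{thm}

Remark~\ref{rem:tap} shows that case (ii) is sharp, and Theorem~\ref{thm:suff} does the same for case (i).

\begin{cor}\label{cor:min}
Suppose that the plant is stabilizable at some positive rate, and that it is not exponentially stable in $L^\infty$ when $u=w=0$. An admissible scheme with $N$ letters satisfying \eqref{eq:dss} for some $a>0$ exists if and only if
\[
N\ge\lfloor\fM\rfloor+1 .
\]
For such $N$, the supremum of the attainable rates is $\min\{a_*,a_N\}$. Here $a_*$ is the supremum of the rates at which the plant is stabilizable, and $a_N:=\sup\{a:h(a)\le\log N\}$.
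\end{cor}

\begin{proof}
If $N>\fM$, then $h(a)<\log N$ for all $a<a_N$, and $a_N>0$. Theorem~\ref{thm:suff} gives every positive rate below $\min\{a_*,a_N\}$. No greater rate is possible, by Theorem~\ref{thm:nec} and the definition of $a_*$.

If $2\le N\le\fM$, then $h(0)>0$, so $h(a)>h(0)\ge\log N$ for all $a>0$. Theorem~\ref{thm:nec} then excludes \eqref{eq:dss}. If $N=1$, the control does not depend on $X^0$. Subtracting the solution with $X^0=0$, we see that \eqref{eq:dss} would make the uncontrolled plant exponentially stable.
\end{proof}

\begin{rem}
If the controls form a relatively compact set in $L^2(0,T)$ for every $T$, then rules without taps suffice, and the proof of (i) gives $h(a)=0$. Hence, when $\fM>1$, such a controller cannot even keep a ball of initial conditions uniformly bounded. This applies to channels that deliver finitely many bits at fixed instants. It also applies to ODE controllers, linear or not, with continuous right-hand side, bounded state, and output depending continuously on the state alone.
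\end{rem}

In both proofs we normalize at rate $a$. After a change of $r$ and $C$, all initial conditions under consideration with $|f|\le r$ give $|X|\le C$ and $|Y|\le C$. We use the following fact. For every finite set $S'\subset\R$, there is a sequence of finite sets $A^\circ\subset\T$ with
\begin{equation}\label{eq:folner}
|A^\circ|\to\infty,\qquad |A^\circ\cup(A^\circ+S')|/|A^\circ|\to1 .
\end{equation}
Indeed, the $l$-fold sumsets of $S'\cup\{0,\sqrt2\,\theta\}$ in $\T$ have unbounded cardinalities that grow at most polynomially in $l$. A subsequence of them therefore satisfies \eqref{eq:folner}.

\subsection{Admissible Schemes}

We prove case (i). Fix $K$. The operator $P^{-1}$ is bounded on $L^2(0,T)$. Admissibility and Lemma~\ref{lem:plant}(b) allow us to approximate $DBu+\kappa$ in $L^2(0,T)$, to any prescribed accuracy, by finitely many rules $\Phi_1,\dots,\Phi_J$. We may take them to have a common set of taps $\Theta$.

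Every Borel initial condition with $|f|\le r$ is an $L^2$ limit of compactly supported $C^1$ initial conditions with the same bound. So, by \eqref{eq:diff}, the rules can be chosen with the following property. For each such $f$, there are $j$ and a Borel signal $q$ with
\begin{equation}\label{eq:L2}
\int_0^T\big|P^{-1}(f+\Phi_j[q])\big|_2^2\,dt\le(C\sqrt{nT}+1)^2\le\frac{R^2T}2 .
\end{equation}
Here $R$ depends only on $C$, $n$ and $\theta$.

Let $A^\circ\subset\T$ be finite and nonempty, and put $A:=A^\circ-\Sigma_T$. For $s\in[0,\theta)$, the restriction of $P^{-1}\Phi_j[q]$ to $W(A^\circ+s)$ is determined by $j$ and by the values of $q$ on $W(A-\Theta+s)$. It therefore belongs to a list $L_s$ of at most $JN^{K|A-\Theta|}$ vectors. Call the pair $(s,f)$ \emph{good} if some $v\in L_s$ satisfies
\[
\sum_{t\in W(A^\circ+s)}|P^{-1}f(t)+v(t)|_2^2\le R^2K|A^\circ| .
\]
For any integrable $\varphi$, the mean over $s$ of $\sum_{t\in W(A^\circ+s)}\varphi(t)$ equals $(|A^\circ|/\theta)\int_0^T\varphi$. Hence \eqref{eq:L2} and Markov's inequality show that, for every $f$, the pair $(s,f)$ is good for at least half of the values of $s$.

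Now let each $f_i$ be a step function on $[0,\tau_i)$, with steps shorter than the least distance between points of $A+\theta\Z$. Let all the heights be independent and uniform on $[-r,r]$. For each $s$, this random $f$ satisfies the hypothesis of Lemma~\ref{lem:ball} for $A^\circ+s$. Goodness is a Borel condition on $s$ and the heights, because its definition does not involve the coder. By Fubini's theorem, there is an $s$ for which $(s,f)$ is good with probability at least $1/2$. The union bound and Lemma~\ref{lem:ball} give
\[
\tfrac12\le JN^{K|A-\Theta|}\exp\big(-hK|A|+c|A|\log(2K)+C_T|A\setminus A^\circ|\big).
\]
Take logarithms and divide by $K|A^\circ|$. Let $A^\circ$ run through a sequence satisfying \eqref{eq:folner} for $S'=(-\Sigma_T)\cup(-\Sigma_T-\Theta)$. We obtain
\begin{equation}\label{eq:final}
h\le\log N+\frac{c\log(2K)}K .
\end{equation}
Since $c$ is independent of $K$, letting $K\to\infty$ proves (i). \hfill$\Box$

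\subsection{Finite-Tap Coders}

We prove case (ii). Now $\kappa=0$, so $Y=P^{-1}(f+DBu)$ is defined at every instant for Borel initial conditions. The normalization of $y$ is absorbed into the map $Q$. We may assume that $0\in\Theta$.

Fix $K$ and $A^\circ$, and put $A:=A^\circ-\Sigma_T$. Take a maximal family $f^{(1)},\dots,f^{(\cN)}$ of initial conditions, supported on $W(A)$ and bounded by $r$, whose responses $P^{-1}f^{(\nu)}$ are more than $2C$ apart in the maximum norm on $W(A^\circ)$. By maximality, $\cN$ events of the type in Lemma~\ref{lem:ball}, with $R=2C\sqrt n$, cover the whole probability space. Thus
\begin{equation}\label{eq:many}
\log\cN\ge hK|A|-c|A|\log(2K)-C_T|A\setminus A^\circ| .
\end{equation}
Put $E:=W(A+\Sigma_T+\Theta)$. We will show that $\cN\le N^{|E|}$. Together with \eqref{eq:many} and \eqref{eq:folner}, this gives \eqref{eq:final} and hence the result.

Let $\eta$ be smaller than the distance between any two distinct points of $E\cup\{T,\tau_1,\dots,\tau_n\}$. For a Borel map $\nu:(0,\eta)\to\{1,\dots,\cN\}$, define the initial condition
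\[
f^\nu(t+s):=f^{(\nu(s))}(t)\qquad(t\in W(A),\ 0<s<\eta),
\]
with $f^\nu=0$ elsewhere. The choice of $E$ and $\eta$ has two consequences.
\begin{itemize}
\item For $t'<T$ and $\gamma\in\Theta$, the vector $P^{-1}f^\nu(t'-\gamma)$ is zero unless $t'\in E+s$ for some $s\in(0,\eta)$. This $s$ is unique, and the vector then depends on $\nu$ only through $\nu(s)$.
\item For $t\in W(A^\circ)$ and $s\in(0,\eta)$, we have $P^{-1}f^\nu(t+s)=P^{-1}f^{(\nu(s))}(t)$.
\end{itemize}

Take a partition $0=t_0<\dots<t_L=T$ with steps at most $\tau_{\min}$, containing the instants in $[0,T)$ at which $Q$ may be replaced. We construct sets $U_l(s)\subset\{1,\dots,\cN\}$, depending on $s$ in a Borel way, such that
\[
|U_l(s)|\ge\cN N^{-|(E+s)\cap[0,t_l)|},
\]
and such that all Borel selections $\nu(s)\in U_l(s)$ produce the same signal $q$ on $[0,t_l)$.

Start with $U_0(s)=\{1,\dots,\cN\}$, and suppose that $U_l$ has been constructed. By causality, all its selections produce the same control on $[0,t_l)$. They therefore produce the same $P^{-1}DBu$ on $[0,t_{l+1})$, and the same map $Q$ on $[t_l,t_{l+1})$. On this last interval, the symbols outside $E+(0,\eta)$ do not depend on the selection. The symbols at the points of $E+s$ are a Borel function of $s$ and $\nu(s)$. Partition $U_l(s)$ according to these symbols, and let $U_{l+1}(s)$ be the first largest class. This completes the induction.

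If $\cN>N^{|E|}$, then every $U_L(s)$ has at least two elements. The selections $\min U_L(s)$ and $\max U_L(s)$ produce the same control on $[0,T)$. For every $s$, their outputs differ by more than $2C$ at some point of $W(A^\circ)+s$. The outputs thus differ by more than $2C$ on a set of positive measure, which contradicts $|Y|\le C$. \hfill$\Box$

\subsection{Examples}

\noindent{\em Two counter-propagating waves.}
Let $n=2$ and $\lambda_1>0>\lambda_2$. Let $H$ have zero diagonal and off-diagonal entries $r_1,r_2\ne0$, and let $M$ be arbitrary. Then
\[
h(a)=\max\big\{0,\ \log(|r_1r_2|g_1g_2)+a(\tau_1+\tau_2)\big\}.
\]
Under the hypotheses of Corollary~\ref{cor:min}, the minimal alphabet is the least integer $N\ge2$ that exceeds the round-trip gain $|r_1r_2|g_1g_2$. The off-diagonal entries of $M$ affect the hypotheses but not this number.

\medskip\noindent{\em The example of \cite{TPT}.}
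There $\Lambda=\diag(1,2)$, $M=0$, $B=I$, and $H$ is triangular with diagonal $(1/4,5/4)$. The feedback $u=-H\Xout$ shows stabilizability at every rate. We find $\fM=5/4$, so the minimal alphabet has two letters.

\medskip\noindent{\em Dependence on the arithmetic of the speeds.}
Let $n\ge2$, $M=0$ and $B=I$, and let all entries of $H$ equal $1$. Then $\Delta(s)=1-\sum_ie^{-s\tau_i}$. For equal travel times, $\fM=n$, and $n+1$ letters are needed. For rationally independent travel times, $\fM$ is the Mahler measure of $1-\zeta_1-\dots-\zeta_n$. This is at most its $L^2$ norm $\sqrt{n+1}$, and it equals $1.3813\ldots$ when $n=2$ \cite{Sm}. An arbitrarily small change in the speeds can thus reduce the minimal alphabet from $n+1$ letters to at most $\sqrt{n+1}+1$, while barely changing the open-loop growth rate.

\section{Conclusions}

For linear hyperbolic systems satisfying (A), and for admissible schemes, the number of letters required for disturbance-to-state stabilization is determined by a Mahler measure. It depends on the reflections, the gains along characteristics, and the rational relations between the travel times. Nonlinear admissible controllers cannot improve on it.

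The lower bounds concern balls in the supremum norm. They do not apply to estimates with a stronger norm of $X^0$ on the right-hand side, such as the $H^1$ estimate of \cite{TPT}. The constructed scheme uses discontinuous controls and an exact model, and we claim no robustness to errors in the speeds. The critical case $\log N=h(a)$ at a prescribed rate remains open, as does the extension to quasilinear systems.

\appendix

\section{Proof of Lemma~\ref{lem:plant}}

Part (a) is the standard well-posedness estimate, obtained by Picard iteration along characteristics \cite{BC,CN}.

Part (b) is a version of the classical compactness of off-diagonal couplings \cite{NRL}. Put $\varphi_i(z):=\int_0^z1/\lambda_i$, and let $\bar z_i$ be the outflow end of the $i$th component. Then $\kappa_i(t)$ is the sum, over those $j\ne i$ with $M_{ij}\not\equiv0$, of the terms
\[
\int\frac{M_{ij}(z)}{|\lambda_i(z)|}\,X_j\big(z,t+\varphi_i(z)-\varphi_i(\bar z_i)\big)\,dz .
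\]
The integral is over the points $z\in[0,1]$ at which the time argument is nonnegative. For almost every $\xi$, the function $\Xi(z,\xi):=X_j(z,\xi+\varphi_j(z))$ is Lipschitz in $z$ on its interval of definition, with a constant depending only on the plant. By (A), the function $\psi:=\varphi_i-\varphi_j-\varphi_i(\bar z_i)$ has a nonvanishing derivative. The substitution $\xi=t+\psi(z)$ turns the term into
\[
\int_{J(t)}\frac{M_{ij}(z)}{|\lambda_i(z)\psi'(z)|}\,\Xi(z,\xi)\,d\xi,\qquad z=\psi^{-1}(\xi-t).
\]
The endpoints of the interval $J(t)$ are Lipschitz in $t$. The integrand is bounded, and its modulus of continuity in $t$ is uniform in $\xi$ and in the solution. The coupling terms are therefore bounded and equicontinuous, and the Arzel\`a--Ascoli theorem applies.

For (c), we use the usual exchange of the roles of $z$ and $t$. Put $L:=\max_{i,z}1/|\lambda_i(z)|$ and $\ell:=4L$. Each component of $X(0,\cdot)$ is a component of $\Xin$ or of $\Xout$. The Cauchy problem in the $z$ direction, with arbitrary bounded data on $\{0\}\times(t-4L,t)$, is well posed in the trapezoid $\{(z,t'):|t'-t+2L|<(2-z)L\}$. It determines $X(\cdot,t-2L)$. Solving forward in time with the prescribed inflow $\Xin$ then determines $X(\cdot,t)$. Both steps are bounded linear operations. \hfill$\Box$

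\section{Proofs of Lemmas~\ref{lem:pack} and~\ref{lem:ball}}

On each coset of $\Gamma$, the Fourier transform turns $P$ into multiplication by $P(\zeta)$. Hence, for every continuous function $\varphi$ on $[0,\infty)$ and every $t\in\R$, the diagonal $n\times n$ block of $\varphi(PP^\top)$ at $t$ satisfies
\begin{equation}\label{eq:trace}
\tr\varphi(PP^\top)_{t,t}=\int\tr\varphi\big(P(\zeta)P(\zeta)^*\big)\,d\zeta .
\end{equation}
For $\varphi(x)=\log(\delta^2+x)$, the right-hand side decreases to $2h$ as $\delta\downarrow0$.

\medskip\noindent{\em Proof of Lemma~\ref{lem:pack}.}
Put $\eps:=(h'-h)/2$. Choose $\delta>0$ so that \eqref{eq:trace}, for $\varphi(x)=\log(\delta^2+x)$, is at most $2h+\eps$. Approximate $\varphi$ uniformly on $[0,\|P\|^2]$ by a polynomial $\pi$. Let $S$ be the set of signed sums of at most $2\deg\pi$ travel times. If $t+S\subset W$, then $\pi(P_WP_W^\top)$ and $\pi(PP^\top)$ have the same diagonal block at $t$. At the other points of $W$, these blocks are bounded independently of $W$. So, if the approximation is good enough and $\varrho$ is small enough,
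\begin{equation}\label{eq:upper}
\log\det(\delta^2I+P_WP_W^\top)\le2(h+\eps)|W| .
\end{equation}

Choose $\alpha>0$ with $n\log(1+\alpha)\le\eps$, and put $R:=2/(\alpha\delta)$, $G:=P_W^{-1}$ and $m_1:=n|W|$. The cubes of side $R$ centered at the points of the separated set are disjoint. They lie in the zonotope $G[-1,1]^{m_1}+[-R/2,R/2]^{m_1}$. The volume formula for zonotopes \cite{Sh} therefore bounds the number of points by
\[
\sum_{|I|=|I'|}(\alpha\delta)^{|I|}|\det G_{I,I'}|,
\]
where the sum runs over all square submatrices, including the empty one. By the Cauchy--Schwarz inequality and the Cauchy--Binet formula, this sum is at most
\[
\Big(\sum_k\binom{m_1}k^2\alpha^{2k}\Big)^{1/2}\det(I+\delta^2GG^\top)^{1/2}\le(1+\alpha)^{m_1}\det(\delta^2I+P_WP_W^\top)^{1/2}.
\]
The last step uses \eqref{eq:det1}. By \eqref{eq:upper}, the right-hand side is at most $e^{(h+2\eps)|W|}=e^{h'|W|}$. \hfill$\Box$

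\medskip\noindent{\em Proof of Lemma~\ref{lem:ball}.}
Put $W:=W(A)$ and $W^\circ:=W(A^\circ)$. Let $(PP^\top)_W$ be the compression of $PP^\top$ to $W$. For each unit eigenvector $e$ of this matrix, Jensen's inequality gives
\[
\log\langle e,(\delta^2+PP^\top)e\rangle\ge\langle e,\log(\delta^2+PP^\top)e\rangle .
\]
Sum over an orthonormal eigenbasis, use \eqref{eq:trace}, and let $\delta\to0$. This yields Szeg\H{o}'s inequality
\begin{equation}\label{eq:lower}
\det(PP^\top)_W\ge e^{2h|W|}.
\end{equation}

We have $(PP^\top)_W=P_WP_W^\top+ZZ^\top$, where $Z$ is the block of $P$ with rows in $W$ and columns outside $W$. The row $(t,i)$ of $Z$ vanishes if $t-\tau_i\in W$. All nonzero rows therefore belong to
\[
V:=V_0\cup\big((W\setminus W^\circ)\times\{1,\dots,n\}\big),\qquad V_0:=\{(t,i):t\in W,\ t<\tau_i\}.
\]
Let $\iota$ be the inclusion of $\R^V$ into $\R^{n|W|}$, and put $\beta:=1+\|H\|_2$. Then $ZZ^\top\le\beta^2\iota\iota^\top$. With $G:=P_W^{-1}\iota$, equations \eqref{eq:det1} and \eqref{eq:lower} give
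\[
\det(I+\beta^2GG^\top)\ge e^{2h|W|}.
\]

Let $G_0$ be obtained from $G$ by deleting the rows outside $W^\circ$ and the columns outside $V_0$. At most $2nK|A\setminus A^\circ|$ rows and columns are deleted. By interlacing of singular values, each deletion divides the determinant by at most $1+\beta^2\|G\|_2^2$. Also $\|G\|_2\le\sum_{l\le T/\tau_{\min}}\|H\|_2^l$, which does not depend on $A^\circ$. Hence
\begin{equation}\label{eq:G0}
\det(I+\beta^2G_0^\top G_0)^{1/2}\ge\exp\big(hK|A|-C_T|A\setminus A^\circ|\big).
\end{equation}

Since $(W^\circ-\Sigma_T)\cap[0,T)\subset W$, the restriction of $P^{-1}f$ to $W^\circ$ equals $G_0f$, where $f$ is now regarded as a vector in $[-r,r]^{V_0}$. Since $\theta\le\tau_{\min}$, the dimension $m_0:=|V_0|$ satisfies $n|A|\le m_0\le n(\max_i\tau_i/\theta+1)|A|$. Any two points $f,f'$ of the event in the lemma satisfy
\[
|f-f'|_2^2+\beta^2|G_0(f-f')|_2^2\le4r^2m_0+4\beta^2R^2K|A^\circ|\le c_1Km_0 ,
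\]
with $c_1$ independent of $K$ and $A^\circ$. The event thus lies in an ellipsoid of volume at most
\[
(2\pi e\,c_1K)^{m_0/2}\det(I+\beta^2G_0^\top G_0)^{-1/2}.
\]
Dividing by $(2r)^{m_0}$ and using \eqref{eq:G0} proves the lemma. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:tile}}

If $p=0$, the tiles are single points. Otherwise fix $L>2\sqrt p$. Cover $\T$ by finitely many half-open arcs, each so short that it is disjoint from its translates by $k\cdot\vartheta$ for $0<|k|_2\le L$. Starting from $S_0=\emptyset$, go through these arcs in order, adding to $S_0$ the part of the current arc that lies outside $S_0^L$. The final set $S_0$ is a finite union of arcs. No two of its points differ by $k\cdot\vartheta$ with $0<|k|_2\le L$, and $S_0^L=\T$.

Order $\Z^p$ by nondecreasing Euclidean norm. Assign $x\in\T$ to the point $x-k\cdot\vartheta$, where $k$ is the first vector for which this point lies in $S_0$. The points assigned to $s\in S_0$ form a tile $A=s+O(s)\cdot\vartheta$. The set $O(s)$ depends only on which of the points $s+k\cdot\vartheta$, $|k|_2\le2L$, lie in $S_0$. It is therefore piecewise constant with finitely many pieces.

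Let $\cV\subset\R^p$ be the Voronoi cell of $0$ for the set $\{k\in\Z^p:s+k\cdot\vartheta\in S_0\}$. It is compact and convex, and it contains the ball of radius $L/2$. The set $O(s)$ is contained in $\cV$ and contains all lattice points in its interior. Hence the unit cubes centered at the points of $O(s)$ cover $(1-2\sqrt p/L)\cV$. The unit cubes centered at the lattice points within distance $\rho$ of $O(s)$ lie in $(1+2(\rho+\sqrt p)/L)\cV$. Comparing volumes gives
\[
\frac{|A^\rho|}{|A|}\le\Big(\frac{L+2(\rho+\sqrt p)}{L-2\sqrt p}\Big)^p,
\]
which is at most $1+\eps$ for large $L$. \hfill$\Box$

\end{document}
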